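# SHARED NEIGHBOR PROBABILITIES: SHARP RATES IN THE DIMENSION AND THE RANKS

Claude

*Autonomous unpublished manuscript*

**Abstract**

For $n$ i.i.d. points in $\mathbb R^d$ with a continuous density, let $p(r,s;d)$ be the limit, as $n\to\infty$, of $n$ times the probability that the $r$th nearest neighbor of one point is the $s$th nearest neighbor of another. Schilling proved that $p(r,s;d)\to1$ as $d\to\infty$ with $r,s$ fixed. We show that
$$|1-p(r,s;d)|\le C\,d^{-1/2}(\sqrt3/2)^d\,r^{-2/3}s^{-1/3}$$
for all $d\ge3$ and $r\le s$, with $C$ absolute. When $d\to\infty$ and $\log(s/r)=o(\sqrt d)$ this order is exact, and the leading coefficient is found. The limit 1 holds whenever $d\ge2$ and $d+r+s\to\infty$. We also obtain the exact total variation rate in the large-dimensional Poisson limit for nearest neighbor counts.

NEAREST NEIGHBORS; GEOMETRIC PROBABILITY; RATES OF CONVERGENCE

## 1. Introduction and motivation

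Near-neighbor statistics are used to compare samples, to measure dependence and to detect spatial pattern. Their variances depend on how often two observations select the same third observation. When $k$ neighbors of each point are used, all pairs of ranks up to $k$ enter the calculation; see Schilling (1986b) and Henze (1988).

Let $X_1,\dots,X_n$ be i.i.d. in $\mathbb R^d$ with a continuous density, and let $NN_i(r)$ be the $r$th nearest neighbor of $X_i$ in Euclidean distance. Schilling (1986a) showed that
$$p(r,s;d)=\lim_{n\to\infty}nP(NN_1(r)=NN_2(s)),$$
his $p_2'(r,s)$, exists and does not depend on the density. His Theorem 4.3 states that $p(r,s;d)\to1$ as $d\to\infty$ for fixed $r$ and $s$. It gives no rate and no uniformity in the ranks. Large ranks need not bring the value near 1, since on the line $p(r,r;1)=\frac32-2^{1-r}$.

This paper supplies both the rate and the uniformity. By symmetry we may take $r\le s$. Put
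$$\varepsilon_d=\Big(\frac{8}{3\pi d}\Big)^{1/2}\Big(\frac{\sqrt3}{2}\Big)^d .$$
For all $d\ge3$ and $r\le s$ we prove that $|1-p(r,s;d)|\le C\varepsilon_dr^{-2/3}s^{-1/3}$, and that
$$1-p(r,s;d)=\varepsilon_d\,\psi(r,s)\Big\{1+O\Big(\frac{1+\log^2(s/r)}{d}\Big)\Big\}$$
with an explicit positive coefficient $\psi(r,s)\asymp r^{-2/3}s^{-1/3}$. Here and below, $C$ and the constants implied by $O$ and $\asymp$ are absolute. The limit in $n$ is always taken first.

Section 2 sets up the notation and the geometric estimates. Section 3 approximates $p(r,s;d)$, for $d\ge3$, by an explicit integral with an error exponentially smaller than $\varepsilon_d$, and gives a separate bound for $d=2$. Section 4 treats large dimensions and then large ranks. Earlier work is discussed in Section 5, where we also sharpen the Poisson limit for the number of points having a given point as nearest neighbor.

## 2. Overlap of neighbor spheres

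Let $d\ge2$, let $\Pi$ be a Poisson process of unit intensity in $\mathbb R^d$, and let $K_x$ be the open ball with center $x$ and radius $\|x\|$. Write $I(\cdot)$ for an indicator. Our starting point is the representation
$$p(r,s;d)=\iint P\big(\Pi(K_x)+I(y\in K_x)=r-1,\ \Pi(K_y)+I(x\in K_y)=s-1\big)\,dx\,dy.\tag{2.1}$$
This is Theorem 3.1 of Schilling (1986a), in the form it has before his last changes of variables, with the density scaled out and the shared neighbor placed at the origin.

Let $u,v,w$ be the volumes of $K_x$, $K_y$ and $K_x\cap K_y$, and let $\theta$ be the angle between $x$ and $y$. Put $c_d=(\int_0^\pi\sin^d\phi\,d\phi)^{-1}$, so that $c_d=(d/2\pi)^{1/2}(1+O(1/d))$. Integrating over $x,y$ amounts to integrating over $u,v>0$ and taking the expectation $E_\theta$ under the density $c_{d-2}\sin^{d-2}\theta$.

For fixed $\theta$ write
$$P_{r,s}(u,v)=P(\Pi(K_x)=r-1,\ \Pi(K_y)=s-1),\qquad g_r(u)=e^{-u}u^{r-1}/(r-1)!,$$
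both being zero when an index is non-positive. Then
$$\sum_{r,s}P_{r,s}\,t_1^{r-1}t_2^{s-1}=\exp\{u(t_1-1)+v(t_2-1)+w(t_1-1)(t_2-1)\}.\tag{2.2}$$

Let $q=\{\max(2\cos\theta,0)\}^d$. Since $y\in K_x$ exactly when $v<qu$, we have $p(r,s;d)=E_\theta\, p_\theta(r,s)$, where
$$p_\theta(r,s)=\iint P_{r-\alpha,s-\beta}\,du\,dv,\qquad \alpha=I(v<qu),\quad\beta=I(u<qv).\tag{2.3}$$
On $(0,\infty)$ the law of $q$ is $h(q)\,dq/q$, where $h(q)=0$ for $q\ge2^d$ and otherwise
$$h(q)=\frac{c_{d-2}}d\cos\theta\,\sin^{d-3}\theta=\frac{c_{d-2}}{2d}\,q^{1/d}\big(1-\tfrac14q^{2/d}\big)^{(d-3)/2}.\tag{2.4}$$

Let $\gamma_1,\gamma_2$ be the angles at $x,y$ of the triangle $0xy$. Regard $w$ as a function of $(u,v)$ for fixed $\theta\in(0,\pi)$, and put
$$A=w_u,\qquad B=w_v,\qquad G(\gamma)=c_d\int_0^\gamma\sin^d\phi\,d\phi,\qquad M=\frac{c_d\cos^{d+2}(\theta/2)}{d\sin\theta}.$$

**Lemma 2.1.** *We have $A=G(\gamma_1)$, $B=G(\gamma_2)$, $w=uA+vB$, and*
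$$0<w_{uv}\le M(uv)^{-1/2},\qquad A_u=-\frac vu\,w_{uv},\qquad B_v=-\frac uv\,w_{uv}.\tag{2.5}$$
*The upper bound is attained when $u=v$. If $\gamma_1,\gamma_2\le\pi/2$, then*
$$w\le u\sin^d\gamma_1\le(uv)^{1/2}\cos^d(\theta/2).\tag{2.6}$$

*Proof.* The intersection consists of two caps, so $w=uG(\gamma_1)+vG(\gamma_2)$. The law of sines gives
$$u\sin^d\gamma_1=v\sin^d\gamma_2=(uv)^{1/2}(\sin\gamma_1\sin\gamma_2)^{d/2}.$$
As $\gamma_1+\gamma_2=\pi-\theta$ is fixed, the derivatives of the angles cancel when $w$ is differentiated. This identifies $A$ and $B$.

Differentiating the law of sines gives $v\,\partial\gamma_1/\partial v=\sin\gamma_1\sin\gamma_2/(d\sin\theta)$. Hence
$$(uv)^{1/2}w_{uv}=\frac{c_d(\sin\gamma_1\sin\gamma_2)^{1+d/2}}{d\sin\theta}.$$
Here $\sin\gamma_1\sin\gamma_2\le\cos^2(\theta/2)$, with equality when $u=v$. The identities in (2.5) hold because $A$ and $B$ are homogeneous of degree zero.

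Finally, a cap with $\gamma\le\pi/2$ lies in the half-ball erected on its base. Thus $G(\gamma)\le\frac12\sin^d\gamma$, which gives (2.6). ∎

For $d\ge3$, a beta integral and Stirling's formula give
$$\eta_d:=E_\theta M=\frac{c_dc_{d-2}2^{d-3}\,\Gamma(d)\Gamma(d/2-1)}{d\,\Gamma(3d/2-1)}\asymp d^{-1/2}\Big(\frac4{3\sqrt3}\Big)^d\asymp\Big(\frac89\Big)^d\varepsilon_d.\tag{2.7}$$

Write $\rho=w/(uv)^{1/2}$ for the correlation of the two counts. We shall need it on the ray $v=qu$, where $\alpha$ jumps.

**Lemma 2.2.** *Let $\theta<\pi/2$ and $v=qu$. Then $\rho\le4/5$. If $d\ge3$, then also $h(q)\,w/u\le C\eta_d$.*

*Proof.* On this ray $\|x-y\|=\|x\|$, so $\gamma_2=\theta$ and $\gamma_1=\pi-2\theta$.

If $\theta\ge\pi/4$, then $w/u\le\sin^d2\theta$ by (2.6). Therefore $\rho\le(\sin\theta\sin2\theta)^{d/2}$ and $hw/u\le Cd^{-1/2}(\sin\theta\sin2\theta)^{d-3}$. The maximum of $\sin\theta\sin2\theta$ is $4/(3\sqrt3)<4/5$.

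If $\theta<\pi/4$, the bound $w\le u$ gives $\rho\le2^{-d/4}$ and $hw/u\le Cd^{-1/2}2^{-d/2}$. ∎

Next define
$$\kappa_r(u)=(1+u)^{-1/2}\exp\Big\{-\frac{|r-u|}{2\sqrt{1+u}}\Big\}.$$
Clearly $\kappa_{r-k}\le e^{k/2}\kappa_r$ for $k\ge0$. Considering $u<r/2$ and $u\ge r/2$ separately, we find for $r\ge1$ and $0\le a\le2/3$ that
$$\kappa_r(u)\le Cr^{-1/2}\Big(1+\frac{|u-r|}{\sqrt r}\Big)^{-4},\qquad\int_0^\infty(u/r)^{-a}\kappa_r(u)\,du\le C.\tag{2.8}$$
The part of this integral with $|u-r|>K\sqrt r$ tends to zero as $K\to\infty$, uniformly in $r$.

**Lemma 2.3.** *If $\rho\le4/5$, then*
$$P_{r,s}\le C\kappa_r(u)\kappa_s(v),\qquad|P_{r,s}-g_r(u)g_s(v)|\le C\rho\,\kappa_r(u)\kappa_s(v).$$
*Suppose in addition that $r,s\to\infty$, $u=r+\xi\sqrt r$, $v=s+\zeta\sqrt s$ and $\rho\to\rho_0$. Then for fixed $i,j$, the quantity $(rs)^{1/2}P_{r-i,s-j}$ tends to the standard bivariate normal density with correlation $\rho_0$ at $(\xi,\zeta)$.*

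*Proof.* Apply Cauchy's formula to (2.2). Take $t_1=e^{a+\mathrm i\phi}$, where $a=\pm\frac12(1+u)^{-1/2}$ has the sign of $r-u$, and choose $t_2$ likewise. Put $X=\sqrt u\,|t_1-1|$ and $Y=\sqrt v\,|t_2-1|$. Since $2\operatorname{Re}(t_1-1)=e^{2a}-1-|t_1-1|^2$,
$$|t_1^{1-r}e^{u(t_1-1)}|\le C\exp\{-a(r-u)-X^2/2\}.$$
Also
$$|e^{w(t_1-1)(t_2-1)}-1|\le\rho XYe^{\rho XY}\le C\rho\,e^{0.45(X^2+Y^2)}.$$
As $|t_1-1|\ge|\phi|/C$ on $[-\pi,\pi]$, we have $\int e^{-0.05X^2}d\phi\le C(1+u)^{-1/2}$. Both inequalities follow.

For the limit, use unit circles and scale the two arguments by $u^{-1/2}$ and $v^{-1/2}$. The integrand converges to that of the normal inversion formula, and the same estimates give a Gaussian dominating function. ∎

## 3. Neighbor-sharing

Two effects separate (2.3) from 1: the balls overlap, and each center may lie in the other ball. We estimate them in turn for fixed $\theta$, and then average.

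### 3.1. *The overlap.*

Fix the directions of $x$ and $y$. The balls $K_x$ increase with $u$. Let $\sigma(z)\in(0,\infty]$ be the value of $u$ at which $z$ enters them, and define $\tau(z)$ in the same way from $K_y$.

The finite $\sigma$-values of the points of $\Pi$ form a unit Poisson process $S_1<S_2<\cdots$, and the finite $\tau$-values form another, $T_1<T_2<\cdots$. Put $S_0=T_0=0$, $D_r=S_r-S_{r-1}$ and $H_s=T_s-T_{s-1}$. Then $P_{r,s}(u,v)$ is the probability that $(u,v)$ lies in $(S_{r-1},S_r)\times(T_{s-1},T_s)$, so
$$L_{r,s}:=\iint P_{r,s}\,du\,dv=ED_rH_s\le2.$$

The ratio $D_r/S_r$ is independent of $S_r$ and is beta$(1,r-1)$, or equals 1 if $r=1$. Hence $\sqrt r\,D_r/\sqrt{S_r}$ has moments of every order bounded uniformly in $r$. The same holds for $\sqrt s\,H_s/\sqrt{T_s}$. In particular,
$$\iint(uv)^{-1/2}P_{r,s}\,du\,dv\le4E\frac{D_rH_s}{\sqrt{S_rT_s}}\le C(rs)^{-1/2}.\tag{3.1}$$

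**Lemma 3.1.** *For $r\le s$ and $k=1,2$, we have $|ED_rH_s^k-k!|\le CM(rs)^{-1/2}$. By symmetry, $|L_{r,s}-1|\le CM(rs)^{-1/2}$ for all $r,s\ge1$.*

*Proof.* We use Mecke's formula (Last and Penrose (2017), Theorem 4.1),
$$E\sum_{z\in\Pi}f(z,\Pi\setminus\{z\})=\int Ef(z,\Pi)\,dz.$$
Let $z_r$ be the point with $\sigma(z_r)=S_r$, and let $J\le\infty$ be its rank in the $\tau$-order. An inserted point receives $\sigma$-rank $r$ on a set of volume $D_r$. Hence $ED_rH_s^k$ is the mean of $H_s^k$ after $z_r$ has been deleted. Subtracting $EH_s^k=k!$ gives
$$ED_rH_s^k-k!=E\big[(H_{s+1}^k-H_s^k)I(J<s)+\{(H_s+H_{s+1})^k-H_s^k\}I(J=s)\big].$$

Apply the formula again, now to the point of $\tau$-rank $s$. Write $a=T_{s-1}$, $b=T_s$ and $H=b-a$, and insert a point $z$ with $\tau(z)=v\in(a,b)$. The two new spacings are $v-a$ and $b-v$. The point of $\sigma$-rank $r$ becomes $z_{r-1}$, $z$ or $z_r$ according as $\sigma(z)$ lies below, in or above $(S_{r-1},S_r)$.

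Since $w(u,v)$ is the volume of $\{\sigma<u,\ \tau<v\}$, the conditional distribution function of $\sigma(z)$ given $\tau(z)=v$ is $B(\cdot,v)$. Put $\chi_i=I(\tau(z_i)\le a)$ and $\chi_0=0$. The last expectation then equals
$$\begin{aligned}E\int_a^b\Big[&\{(b-v)^k-(v-a)^k\}\big\{\chi_{r-1}B(S_{r-1},v)+\chi_r(1-B(S_r,v))\big\}\\&+\{H^k-(v-a)^k\}\{B(S_r,v)-B(S_{r-1},v)\}\Big]\,dv.\end{aligned}$$
For $k=1,2$ the first factor is the derivative of $H^{k-1}(v-a)(b-v)$. Integration by parts and (2.5) give
$$ED_rH_s^k-k!=E\big[H^{k-1}(\chi_{r-1}Y_{r-1}-\chi_rY_r)+Z_k\big],\tag{3.2}$$
where $Y_0=0$ and
$$Y_i=\int_a^b(v-a)(b-v)\frac{S_i}v\,w_{uv}(S_i,v)\,dv,\qquad Z_k=\int_a^b\!\!\int_{S_{r-1}}^{S_r}\{H^k-(v-a)^k\}\,w_{uv}\,du\,dv.$$
From (2.5) and $(v-a)/v\le H/b$ we obtain, for $i\le r$,
$$0\le Y_i\le2M\sqrt{S_r}\Big(\frac H{\sqrt b}\Big)^3,\qquad0\le Z_k\le4MH^k\frac{D_r}{\sqrt{S_r}}\frac H{\sqrt b}.\tag{3.3}$$
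By Hölder's inequality, (3.2) is at most $CM\{r^{1/2}s^{-3/2}+(rs)^{-1/2}\}$ in absolute value. This suffices since $r\le s$. ∎

### 3.2. *The two centers.*

Define $(\Delta_1P)_{r,s}=P_{r-1,s}-P_{r,s}$ and $(\Delta_2P)_{r,s}=P_{r,s-1}-P_{r,s}$. By (2.2),
$$\partial_uP=\Delta_1(1+A\Delta_2)P,\qquad\partial_vP=\Delta_2(1+B\Delta_1)P.\tag{3.4}$$
Say that an operator $\sum_{k\ge0}a_k(1+\Delta_i)^k$ has *size* $\delta$ if $|a_k|\le C\delta(k+1)2^{-k}$ for all $k$. Only finitely many of its terms contribute to any entry of $P$. For $0\le t\le1/3$,
$$(1+t\Delta_i)^{-1}=\sum_{k\ge0}\frac{(-t)^k}{(1-t)^{k+1}}(1+\Delta_i)^k.$$
This operator and its $t$-derivative have size 1. Its coefficients sum to 1, and it differs from the identity by an operator of size $t$. Note also that $G(\pi/3)\le1/3$, because $G$ is convex on $[0,\pi/2]$ and $G(\pi/2)=1/2$.

Suppose first that $0<q<1$. Then (2.3) reads
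$$p_\theta(r,s)=L_{r,s}+I_{r,s}+I_{s,r},\qquad I_{r,s}=\iint_{v<qu}(\Delta_1P)_{r,s}\,du\,dv.$$
In this wedge $\|y\|\le\|x-y\|\le\|x\|$, so $\gamma_1\le\pi/3$ and $A\le1/3$. With $R=(1+A\Delta_2)^{-1}$, (3.4) gives $\Delta_1P=R\,\partial_uP$. Integration by parts in $u$ yields
$$I_{r,s}=-\int_0^\infty(RP)_{r,s}(v/q,v)\,dv-\iint_{v<qu}((\partial_uR)P)_{r,s}\,du\,dv.\tag{3.5}$$

Suppose next that $q>1$. Now $\alpha=\beta=1$ near the diagonal, and
$$p_\theta(r,s)=L_{r-1,s-1}+I_{r,s}+I_{s,r},\qquad I_{r,s}=-\iint_{v>qu}(\Delta_1P)_{r,s-1}\,du\,dv.$$
In this wedge $\|x\|$ is the shortest side, so $B\le1/3$. With $R'=A\Delta_1(1+B\Delta_1)^{-1}$, (3.4) gives $\Delta_1P=\partial_uP-R'\partial_vP$. Integrate the first term in $u$ and the second by parts in $v$:
$$\begin{aligned}I_{r,s}=I(r=1<s)&-\int_0^\infty((1+q^{-1}R')P)_{r,s-1}(v/q,v)\,dv\\&-\iint_{v>qu}((\partial_vR')P)_{r,s-1}\,du\,dv.\end{aligned}\tag{3.6}$$
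No terms arise at infinity, since $P_{r,s}\le\min(g_r(u),g_s(v))$.

In both (3.5) and (3.6), call the single integral $F_{r,s}$, its integrand $\tilde P_{r,s}$, and the double integral $W_{r,s}$. Set $F=W=0$ when $q=0$. Let $\Lambda=L_{r,s}-1$ if $q<1$. If $q>1$, let $\Lambda=L_{r-1,s-1}-1$ when $r,s\ge2$, and $\Lambda=0$ otherwise. For $q\ne1$ we have shown that
$$p_\theta(r,s)=1-I(r=s=1,\ q>1)-F_{r,s}-F_{s,r}+\Lambda-W_{r,s}-W_{s,r}.\tag{3.7}$$

By (2.5), $|A_u|\le w_{uv}$ when $v<u$, and $|B_v|\le w_{uv}$ when $v>u$. Thus $\partial_uR$ and $\partial_vR'$ have size $w_{uv}$ in their respective wedges. Lemma 3.1, (2.5), (3.1) and the inequality $s/(s-k)\le k+1$ for $k<s$ now give
$$|\Lambda|+|W_{r,s}|+|W_{s,r}|\le CM(rs)^{-1/2}.\tag{3.8}$$

On the ray $v=qu$ we have $A\le w/u\le\rho$ if $q<1$, and $A/q\le w/v\le\rho$ if $q>1$. Hence $R-1$ and $q^{-1}R'$, respectively, have size $\rho$ there. Lemmas 2.2 and 2.3, together with $\kappa_{r-k}\le e^{k/2}\kappa_r$ and $e^{1/2}<2$, give
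$$|\tilde P_{r,s}|\le C\kappa_r(u)\kappa_s(v),\qquad|\tilde P_{r,s}-g_r(u)g_{s-I(v>u)}(v)|\le C\rho\,\kappa_r(u)\kappa_s(v).\tag{3.9}$$

### 3.3. *Averaging over the angle.*

The substitution $u=v/q$ gives
$$E_\theta F_{r,s}=\iint u^{-1}h(v/u)\,\tilde P_{r,s}\,du\,dv,\tag{3.10}$$
where the angle in $\tilde P$ is now determined by $q=v/u$. Define
$$\mu(r,s)=\iint u^{-1}h(v/u)\,g_r(u)\,g_{s-I(v>u)}(v)\,du\,dv,$$
$$m_d(r,s)=I(r=s=1)\int_1^\infty h(q)\frac{dq}q+\mu(r,s)+\mu(s,r).$$
For $d\ge3$, Lemma 2.2 gives
$$u^{-1}h\rho=(uv)^{-1/2}hw/u\le C\eta_d(uv)^{-1/2}.$$
By (3.9) and (2.8), therefore, $|E_\theta F_{r,s}-\mu(r,s)|\le C\eta_d(rs)^{-1/2}$. Averaging (3.7) and (3.8) completes the proof of the following approximation.

**Theorem 3.1.** *For all $d\ge3$ and $r,s\ge1$,*
$$|p(r,s;d)-1+m_d(r,s)|\le C\eta_d\,(rs)^{-1/2}.$$

Section 4.2 shows that this error bound is attained, up to the constant $C$, in every dimension $d\ge3$. In the plane $M$ is not integrable and $h$ is unbounded, and we obtain a weaker bound.

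**Theorem 3.2.** *For all $r,s\ge1$, $|p(r,s;2)-1|\le C(rs)^{-3/8}$.*

*Proof.* We have $0\le p_\theta\le8$, and $|F_{r,s}|\le C$ by (3.9) and (2.8). Hence $\Lambda-W_{r,s}-W_{s,r}$ is bounded, by (3.7). Since $M\le C/\theta$, (3.8) shows that its mean is $O((rs)^{-1/2}\log(2rs))$.

For $v<4u$,
$$u^{-1}h(v/u)=\frac{v^{1/2}}{2\pi u\,(4u-v)^{1/2}}\le\frac{C\min(u^{-1/2},v^{-1/2})}{(4u-v)^{1/2}}.$$
By (2.8), $\int|t-v|^{-1/2}\kappa_s(v)\,dv\le Cs^{-1/4}$ for every $t$. Integrating (3.10) in the two possible orders bounds it by $Cr^{-1/2}s^{-1/4}$ and by $Cr^{-1/4}s^{-1/2}$. Take the geometric mean. ∎

## 4. Infinite-dimensional values and large ranks

### 4.1. *Large dimensions.*

Let $d\ge3$. From (2.4), $h(1)=\frac13\varepsilon_d(1+O(1/d))$. The function $z\mapsto\log h(e^z)$ is concave for $z<d\log2$. Its derivative at 0 is $-\frac13+\frac2d$, and its second derivative is $O(1/d)$ for $|z|\le\sqrt d$. Consequently, for all $q>0$,
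$$h(q)\le4h(1)q^{-1/3},\qquad h(q)=\tfrac13\varepsilon_dq^{-1/3}\Big\{1+O\Big(\frac{1+\log^2q}d\Big)\Big\}.\tag{4.1}$$
The first statement is the tangent bound. The second follows from Taylor's theorem when $\log^2q\le d$, and from the first otherwise.

Accordingly, define
$$\nu(r,s)=\frac13\iint u^{-2/3}v^{-1/3}g_r(u)\,g_{s-I(v>u)}(v)\,du\,dv,$$
$$\psi(r,s)=I(r=s=1)+\nu(r,s)+\nu(s,r).$$
Let $U_r$ have density $g_r$. For $a=\frac13,\frac23$, the formula for gamma moments gives
$$EU_r^{-a}\{1+\log^2(U_r/r)\}\le Cr^{-a}.$$
Take $r\le s$ and bound $g_{s-I(v>u)}$ by $g_s+g_{s-1}$. Then $\psi(r,s)\le Cr^{-2/3}s^{-1/3}$. By (4.1), also $m_d(r,s)\le C\varepsilon_d\psi(r,s)$ and
$$|m_d(r,s)-\varepsilon_d\psi(r,s)|\le C\varepsilon_dr^{-2/3}s^{-1/3}\,\frac{1+\log^2(s/r)}d.$$

In the other direction, $\psi(1,1)\ge1$, while for $s\ge2$
$$\nu(r,s)\ge\tfrac13r^{-2/3}(3s)^{-1/3}P(U_r<r)\,P(s<U_{s-1}<3s).$$
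Both probabilities are positive and tend to $\frac12$, so they are bounded away from zero.

Finally, (2.7) gives $\eta_d(rs)^{-1/2}\le Cd^{-1}\varepsilon_dr^{-2/3}s^{-1/3}$. Theorem 3.1 now yields our main result.

**Theorem 4.1.** *For all $d\ge3$ and $1\le r\le s$, we have $\psi(r,s)\asymp r^{-2/3}s^{-1/3}$,*
$$|1-p(r,s;d)|\le C\varepsilon_d\,r^{-2/3}s^{-1/3},$$
*and*
$$1-p(r,s;d)=\varepsilon_d\,\psi(r,s)\Big\{1+O\Big(\frac{1+\log^2(s/r)}d\Big)\Big\}.$$

Combining this with Theorem 3.2 removes the need for the dimension to grow.

**Corollary 4.1.** *$p(r,s;d)\to1$ along every sequence with $d\ge2$ and $d+r+s\to\infty$.*

The average $\bar p_k=k^{-2}\sum_{r,s\le k}p(r,s;d)$ is the quantity needed for tests using $k$ neighbors. Summation in Theorem 4.1 shows that $|1-\bar p_k|\le C\varepsilon_d/k$ for $d\ge3$. It also shows that $1-\bar p_k\asymp\varepsilon_d/k$ for all $k$ once $d$ exceeds an absolute constant.

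After the substitution $v=qu$, the coefficients $\psi(r,s)$ are elementary integrals. Table 1 lists the first few.

TABLE 1. Values of $\psi(r,s)$

| | $s=1$ | $s=2$ | $s=3$ |
|---|---|---|---|
| $r=1$ | 1.747 | 1.209 | 0.987 |
| $r=2$ | | 0.445 | 0.357 |
| $r=3$ | | | 0.257 |

The first entry determines the largest error over all ranks.

**Theorem 4.2.** *For $d\ge3$,*
$$\sup_{r,s}|1-p(r,s;d)|=\psi(1,1)\,\varepsilon_d\{1+O(1/d)\},\qquad\psi(1,1)=1+\frac23\Big(\frac\pi{\sqrt3}-\log2\Big).$$

*Proof.* The product $\psi(r,s)\{1+\log^2(s/r)\}$ is bounded. By Theorem 4.1 it is therefore enough to maximize $\psi$.

The parts of $\nu(r,s)$ and $\nu(s,r)$ with $v<u$ add up to $\frac13E\{\max(U_r,U_s')^{-2/3}\min(U_r,U_s')^{-1/3}\}$, where $U_s'$ has density $g_s$ and is independent of $U_r$. This decreases in $r$ and $s$. At $r=s=1$ it equals
$$\frac23\int_0^1\frac{q^{-1/3}}{1+q}\,dq=\frac23\Big(\frac\pi{\sqrt3}-\log2\Big).$$

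The rest of $\psi(r,s)$ is
$$I(r=s=1)+\frac13\int_1^\infty q^{-4/3}(b_{r,s}+b_{s,r})\,dq,\qquad b_{r,s}=\int_0^\infty g_r(v/q)g_{s-1}(v)\,dv.$$
Here $b_{r,1}=0$, $b_{1,s}\le1$, and $b_{r,s}\le\max g_r\le1/e$ for $r\ge2$. So this part is at most 1, with equality at $r=s=1$. ∎

### 4.2. *Large ranks.*

In a fixed dimension $d\ge3$, the two effects of Section 3 are of the same order when the ranks grow proportionally.

**Theorem 4.3.** *Fix $d\ge3$. Let $r\le s$ tend to infinity with $r/s\to\lambda\in(0,1]$, where $\lambda\ne1/8$ if $d=3$. Then*
$$s\{p(r,s;d)-1\}\to E_\theta\,w_{uv}(\lambda,1)-h(\lambda)-\lambda^{-1}h(1/\lambda),$$
$$s\,m_d(r,s)\to h(\lambda)+\lambda^{-1}h(1/\lambda).$$

*Proof.* We take the terms of (3.7) in turn. By (3.8) and dominated convergence, $\Lambda$ and $W$ may be treated for fixed $\theta$.

*The term $\Lambda$.* In (3.2), $S_{r-1}/s$ and $S_r/s$ tend in probability to $\lambda$, while $a/s$ and $b/s$ tend to 1. The function $w_{uv}$ is continuous and homogeneous of degree $-1$, and (3.3) gives uniform integrability. Hence
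$$s(L_{r,s}-1)=w_{uv}(\lambda,1)\Big\{\frac\lambda6EH^3(\chi_{r-1}-\chi_r)+\frac12ED_rH^2\Big\}+o(1).$$
Lemma 3.1 gives $ED_rH^2\to2$.

For the other expectation, condition on all $\sigma$-values and on all $\tau$-values except those of $z_{r-1}$ and $z_r$. By the marking theorem, these two are independent and have the laws of $S_{r-1}\Xi$ and $S_r\Xi$. Here $\Xi$ has density $w_{uv}(1,\cdot)$ on $(0,\infty)$ and its remaining mass at $\infty$. Since $S_r/S_{r-1}\to1$ in probability and dilation is continuous in $L^1$, interchanging the two values alters the joint law of all the values by $o(1)$ in total variation.

The interchange preserves every $T_j$ and reverses the sign of $H^3(\chi_{r-1}-\chi_r)$. This variable has bounded second moment, so its mean tends to zero. Thus $s\Lambda\to w_{uv}(\lambda,1)$.

*The terms $W$.* Exclude the angles with $q=\lambda^{\pm1}$. Extend the coefficients $a_k(u,v)$ of $\partial_uR$ or $\partial_vR'$ by zero outside the wedge. They are homogeneous of degree $-1$, are continuous at $(\lambda,1)$, and sum to zero.

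The $k$th term of $W_{r,s}$ is the expected integral of $a_k$ over a rectangle $(S_{i-1},S_i)\times(T_{j-1},T_j)$, with $r-i$ and $s-j$ fixed. As above, $s$ times this term is $a_k(\lambda,1)L_{i,j}+o(1)$, and $L_{i,j}\to1$. The estimates giving (3.8) dominate the sum over $k$. Therefore $sW_{r,s}\to\sum_ka_k(\lambda,1)=0$. Likewise $sW_{s,r}\to0$.

*The terms $F$.* Our assumptions make $h$ continuous at $\lambda^{\pm1}$. In (3.10) put $u=r+\xi\sqrt r$ and $v=s+\zeta\sqrt s$. The shift coefficients defining $\tilde P$ sum to 1 and have size 1. So if $1/\lambda<2^d$, Lemma 2.3 shows that $(rs)^{1/2}\tilde P_{r,s}$ converges to a normal density in $(\xi,\zeta)$. If $1/\lambda\ge2^d$, then $h(v/u)\to0$.

By (3.9) the integrand of $rE_\theta F_{r,s}$ is bounded on compact sets of $(\xi,\zeta)$. Its tails are uniformly negligible by (4.1) and the remark after (2.8). Hence $rE_\theta F_{r,s}\to h(1/\lambda)$, and in the same way $sE_\theta F_{s,r}\to h(\lambda)$. The same argument with $\rho=0$ applies to $\mu$. ∎

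Taking $r=s$ and recalling that $w_{uv}(1,1)=M$, we obtain for every $d\ge3$
$$r\{p(r,r;d)-1+m_d(r,r)\}\to\eta_d.$$
This is the sharpness of Theorem 3.1 mentioned earlier. For example, when $d=3$ we have $\eta_3=2/15$ and $h(1)=1/12$, so
$$p(r,r;3)=1-\frac1{30r}+o(1/r).$$

## 5. Related work and additional results

Let $N_r$ be the number of points of $\Pi$ whose $r$th nearest neighbor in $\Pi\cup\{0\}$ is the origin. By (2.1),
$$\operatorname{Cov}(N_r,N_s)=p(r,s;d)-1+I(r=s).$$
Newman, Rinott and Tversky (1983) proved that $N_1$ is asymptotically Poisson with mean 1 as $d\to\infty$. Yao and Simons (1996) proved that $N_1,N_2,\dots$ are asymptotically i.i.d. with this law. Henze (1987) studied the corresponding sample proportions in fixed dimension.

The constant $p(1,1;d)$ has reappeared in the variance of graph-based correlation coefficients; see Gao, Han and Li (2026). In that setting Han and Huang (2022) showed that it is less than 2 and has upper limit at most 1. Two-sample tests with a growing number of neighbors are treated by Kanekar (2025). The order of the limits in $n$ and $d$ matters: Chen (2026) shows that for Gaussian samples with $d$ proportional to $\log n$, the expected number of neighbor-sharing pairs grows faster than $n$.

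The closest quantitative results concern Voronoi cells. The variance of the volume of the typical Poisson–Voronoi cell is $E_\theta L_{1,1}-1$, and Alishahi and Sharifitabar (2008) found its order to be that of $\eta_d$. Lemma 3.1 extends their upper bound to all pairs of ranks when $d\ge3$. Yao (2014) showed that the same order is the sharp rate of Poisson approximation when the points choosing a neighbor come from a second, independent process.

In Yao's problem the choosing points cannot choose each other. Here they can, and this produces the slower rate $\varepsilon_d$. We finish by making this precise for $N=N_1$, using the method of moments as in Newman et al. (1983).

**Theorem 5.1.** *Let $d\ge3$ and $m=m_d(1,1)$. Then*
$$\sum_{k\ge0}\Big|P(N=k)-\frac{e^{-1}}{k!}\Big\{1-\frac m2(k^2-3k+1)\Big\}\Big|\le C\eta_d.$$
*Consequently the total variation distance between $N$ and the Poisson law with mean 1 is*
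$$\frac3{4e}\,\psi(1,1)\,\varepsilon_d\{1+O(1/d)\}.$$

*Proof.* For points $x_1,\dots,x_j$, let $u_i$ be the volume of $K_{x_i}$ and $w_{il}$ that of $K_{x_i}\cap K_{x_l}$. Let $U=\sum u_i$, and let $V$ be the volume of the union. Let $\mathcal G$ be the set on which no center lies in another of the balls. By Mecke's formula, the $j$th factorial moment of $N$ is $\int_{\mathcal G}e^{-V}dx_1\cdots dx_j$.

On $\mathcal G$, each triangle $0x_ix_l$ has its largest angle at the origin. So (2.6) gives $w_{il}\le\delta(u_iu_l)^{1/2}$ with $\delta=(\sqrt3/2)^d$. The Cauchy–Schwarz inequality, applied to the sum of the indicators of the balls, gives
$$U^2\le V\Big(U+\sum_{i\ne l}w_{il}\Big)\le VU(1+j\delta).$$
Therefore, on $\mathcal G$,
$$0\le e^{-V}-e^{-U}\le e^{-U/(1+j\delta)}\sum_{i<l}w_{il}.$$
By (2.5), $w\le4M(uv)^{1/2}$. The right side thus has integral at most $Cj^2(1+j\delta)^{j+1}\eta_d$.

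Under the probability density $e^{-U}$, the $u_i$ are independent standard exponential variables and the directions are independent and uniform. The pair $\{i,l\}$ violates $\mathcal G$ when its value of $q$ exceeds $\min(u_i/u_l,u_l/u_i)$. This has probability
$$\int_0^1\frac{2q}{1+q}\,h(q)\frac{dq}q+\int_1^\infty h(q)\frac{dq}q=m.$$
Given the volumes, violations by two distinct pairs are independent, by rotational invariance. By (4.1), each has conditional probability at most $C\varepsilon_d\max(u_i/u_l,u_l/u_i)^{1/3}$. Since $E(u_1/u_2)^{2/3}<\infty$, their joint probability is $O(\varepsilon_d^2)=O(\eta_d)$. The Bonferroni inequalities now give
$$EN(N-1)\cdots(N-j+1)=1-\binom j2m+O\big(j^4(1+j\delta)^{j+1}\eta_d\big).$$

Multiply by $(t-1)^j/j!$ and sum over $j$. We find that $Et^N$ differs from $e^{t-1}\{1-\frac m2(t-1)^2\}$ by a power series in $t$ whose coefficients have absolute sum at most
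$$C\eta_d\sum_j\frac{2^jj^4(1+j\delta)^{j+1}}{j!}.$$
For $d\ge12$ we have $2e\delta\le2e(3/4)^6<1$, so this series is uniformly bounded. The cases $3\le d<12$ are covered by enlarging $C$. Comparing coefficients proves the first assertion.

The second follows from (2.7), the estimate $m=\psi(1,1)\varepsilon_d\{1+O(1/d)\}$ of Section 4.1, and the identity $\sum_k|k^2-3k+1|/k!=3$. ∎

The corrections at $k=0$ and $k=1$ cancel, so $P(N\ge2)=1-2/e+O(\eta_d)$. This probability therefore converges exponentially faster than $P(N=0)$ or $P(N=1)$. That agrees with the unusual stability of $P(N\ge2)$ which Schilling (1986a, Table 4) observed in simulations.

## References

ALISHAHI, K. AND SHARIFITABAR, M. (2008) Volume degeneracy of the typical cell and the chord length distribution for Poisson–Voronoi tessellations in high dimensions. *Adv. Appl. Prob.* **40**, 919–938.

CHEN, H. (2026) Dimension changes the scale-signal channel in nearest-neighbor two-sample testing. arXiv:2610.41271.

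GAO, M., HAN, F. AND LI, Q. (2026) Limit theorems of Azadkia–Chatterjee's conditional graph correlation. arXiv:2606.15433.

HAN, F. AND HUANG, Z. (2022) Azadkia–Chatterjee's correlation coefficient adapts to manifold data. arXiv:2209.11156.

HENZE, N. (1987) On the fraction of random points with specified nearest-neighbour interrelations and degree of attraction. *Adv. Appl. Prob.* **19**, 873–895.

HENZE, N. (1988) A multivariate two-sample test based on the number of nearest neighbor type coincidences. *Ann. Statist.* **16**, 772–783.

KANEKAR, R. R. (2025) Power properties of the two-sample test based on the nearest neighbors graph. arXiv:2504.10719.

LAST, G. AND PENROSE, M. (2017) *Lectures on the Poisson Process.* Cambridge University Press.

NEWMAN, C. M., RINOTT, Y. AND TVERSKY, A. (1983) Nearest neighbors and Voronoi regions in certain point processes. *Adv. Appl. Prob.* **15**, 726–751.

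SCHILLING, M. F. (1986a) Mutual and shared neighbor probabilities: finite- and infinite-dimensional results. *Adv. Appl. Prob.* **18**, 388–405.

SCHILLING, M. F. (1986b) Multivariate two-sample tests based on nearest neighbors. *J. Amer. Statist. Assoc.* **81**, 799–806.

YAO, Y.-C. (2014) Rate of Poisson approximation for nearest neighbor counts in large-dimensional Poisson point processes. *Statist. Prob. Lett.* **92**, 143–147.

YAO, Y.-C. AND SIMONS, G. (1996) A large-dimensional independent and identically distributed property for nearest neighbor counts in Poisson processes. *Ann. Appl. Prob.* **6**, 561–571.
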